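# A sharp threshold for spurious local minimizers in the general split variational inequality problem with a strongly monotone operator

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The general split variational inequality problem has been recast as the minimization of a sum $h$ of squared natural residuals over a convex set $C$. We ask when the local minimizers of $h$, or of any other objective, can be trusted. Suppose that $A_Q-\mu I$ is $(\nu-\mu)^{-1}$-inverse strongly monotone on the whole space, where $0<\mu<\nu$, and put $\kappa=\nu/\mu$, $q=(\kappa-1)/(\kappa+1)$. We consider all lower semicontinuous objectives that do not depend on $C$ and are computed deterministically in $N$ rounds, each with a fixed number of evaluations of $A_Q$ at measurably chosen points. In $l_2$, such an objective can avoid spurious local minimizers on all solvable problems if and only if $\kappa\le\coth\frac{\ln2}{4N}$. For $N=1$ the threshold is $3+2\sqrt2$, and $h$ attains it with a suitable step. Below the threshold, and allowing unsolvable problems, the best approximation factor that local minimizers can guarantee is exactly $1/(1-2q^{2N})$. For solvable problems below the threshold, we also prove strong convergence of the intermixed iteration driven by true generalized gradients.

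2020 *Mathematics Subject Classification.* 47J20, 47H09, 90C26, 90C60.

*Key words and phrases.* Split variational inequality problem, merit function, spurious local minimizer, intermixed iteration.

## 1. Introduction

In what follows, $H$, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A,B:H_1\to H_2$ are bounded linear operators. We fix $L>0$ with $L\ge\max\{\|A\|^2,\|B\|^2\}$. For $A_Q:H_2\to H_2$, we write $VI(Q,A_Q)$ for the set of $y\in Q$ such that $\langle A_Qy,z-y\rangle\ge0$ for all $z\in Q$.

The split feasibility problem of Censor and Elfving [4] asks for $x\in C$ with $Ax\in Q$. It is usually solved by minimizing the convex function $\frac12\|(I-P_Q)Ax\|^2$ over $C$; see [2]. Censor, Gibali and Reich [5] replaced $C$ and $Q$ by solution sets of variational inequalities. Saechou and Kangtunyakarn [16] added a second linear operator and obtained *the general split variational inequality problem*. As in [16, Section 4.2], we take the operator on $C$ to be zero, so that the solution set is

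$$\Phi=\{x\in C: Ax,Bx\in VI(Q,A_Q)\}.$$

With $T=P_Q(I-\lambda A_Q)$, they proposed the minimization problem

$$\min_{x\in C}h(x):=\frac{\|(I-T)Ax\|^2}{4}+\frac{\|(I-T)Bx\|^2}{4}, \tag{1.1}$$

and showed that its global minimizers form $\Phi$ when $\Phi\ne\emptyset$. To solve it, they adapted the intermixed algorithm of Yao, Kang and Li [21].

**Algorithm 1.** *Given contractions $f,g:H_1\to H_1$ and points $x_1,y_1\in C$, let*

$$\begin{cases}x_{n+1}=(1-\alpha_n)x_n+\alpha_nP_C\big(\beta_nf(y_n)+(1-\beta_n)P_C(x_n-a\xi_n)\big),\\ y_{n+1}=(1-\alpha_n)y_n+\alpha_nP_C\big(\beta_ng(x_n)+(1-\beta_n)P_C(y_n-a\eta_n)\big),\end{cases} \tag{1.2}$$

*where $\xi_n=\nabla h(x_n)$ and $\eta_n=\nabla h(y_n)$.*

Their convergence argument rests on [16, Remark 4.2], which identifies $\nabla h$ with

$$M=\tfrac12A^*(I-T)A+\tfrac12B^*(I-T)B.$$

This identity holds for $A_Q\equiv0$, but not in general. In fact, $h$ can have *spurious* local minimizers on $C$, that is, local minimizers outside $\Phi$ although $\Phi\neq\emptyset$ (Example 5.1). This suggests the following question.

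*When can the local minimizers of (1.1) be trusted, and would any other objective do better?*

Two definitions make the question precise.

**Definition 1.1.** *For $0<\mu<\nu$, let $\mathcal M(\mu,\nu)$ be the class of mappings $A_Q:H_2\to H_2$ such that $G=A_Q-\mu I$ is $(\nu-\mu)^{-1}$-inverse strongly monotone, that is,*

$$\|Gy-Gz\|^2\le(\nu-\mu)\langle Gy-Gz,y-z\rangle\qquad\text{for all }y,z\in H_2.$$

*From now on,*

$$\kappa=\frac\nu\mu,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad\lambda=\frac2{\mu+\nu}.$$

These are the Tikhonov regularizations of inverse strongly monotone mappings. They include the $\nu$-Lipschitz gradients of $\mu$-strongly convex functions. For such a mapping, $VI(Q,A_Q)$ consists of one point $p$. We measure the quality of $x\in C$ by

$$\Delta(x)=\big(\|Ax-p\|^2+\|Bx-p\|^2\big)^{1/2}.$$

**Definition 1.2.** *Fix $Q,A,B,\mu,\nu$ and positive integers $N,m$. An* objective of depth $N$ and width $m$ *assigns to each $A_Q\in\mathcal M(\mu,\nu)$ a lower semicontinuous function $\Psi:H_1\to\mathbb R$, whose value at $x$ is obtained as follows. In each of $N$ rounds, $A_Q$ is evaluated at $m$ points, which are fixed Borel functions of $x$ and of the values received in earlier rounds. Then $\Psi(x)$ is a fixed, arbitrary function of $x$ and of all the values received.*

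As in (1.1), the set $C$ enters only as the constraint. The basic example, of depth $N$ and width 2, is

$$h_N(x)=\frac{\|(I-T^N)Ax\|^2}{4}+\frac{\|(I-T^N)Bx\|^2}{4},\qquad h_1=h.$$

For a single variational inequality in $\mathbb R^n$ with a continuous positive definite Jacobian, the conditioning does not matter. Stationary points of the regularized gap function on $Q$ [9], and of the D-gap function on $\mathbb R^n$ [20], are always solutions. These results do not allow an additional constraint. The dual gap function is convex, but it is a supremum over all of $Q$; see the survey [14]. For constrained equations with firmly nonexpansive operators, Combettes and Woodstock [8] avoid nonconvex least squares by passing to a variational inequality. We know of no earlier work that determines what the best objective can achieve.

Our answer is as follows. If $\kappa\le\coth\frac{\ln2}{4N}$, then $h_N$ has no spurious local minimizer. If the inequality is strict, every local minimizer of $h_N$ on $C$ minimizes $\Delta$ up to the factor $1/(1-2q^{2N})$, even when $\Phi=\emptyset$ (Theorem 3.1). The main result, Theorem 3.2, shows that in separable spaces of sufficiently high or infinite dimension *no objective of depth $N$ improves either the threshold or the factor*. Section 4 repairs the convergence theorem for Algorithm 1 below the threshold and shows that independence of $C$ is essential in the lower bound. Section 5 contains two examples.

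Several ideas come from earlier work. The proof of Theorem 3.1 adds two angles, as in the study of products of positive operators by Strang [17] and Gustafson [10]. It is close in spirit to Chavent's deflection condition for nonlinear least squares [6]. Baillon, Combettes and Cominetti [1] excluded arbitrary objectives for a different problem by comparing values along chains of segments. Hidden chains of coordinates are standard in oracle lower bounds [13], including those for contractions [15], and we use the random rotation technique of [18, 3]. The new ingredients are the polygon of Lemma 2.5 and a lifting of it to $N$ rounds that loses nothing in the constant.

## 2. Preliminaries

We write $\angle(u,v)\in[0,\pi]$ for the angle between nonzero vectors. It satisfies the triangle inequality, and

$$\angle(u,v)\ge\phi,\quad 0\le\phi\le\tfrac\pi2\quad\Longrightarrow\quad\|v-u\|\ge\|v\|\sin\phi. \tag{2.1}$$

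For a locally Lipschitz function $\psi$, Clarke's directional derivative and generalized gradient [7] are

$$\psi^\circ(x;w)=\limsup_{x'\to x,\ t\downarrow0}\frac{\psi(x'+tw)-\psi(x')}t,\qquad \partial\psi(x)=\{\xi:\langle\xi,w\rangle\le\psi^\circ(x;w)\text{ for all }w\}.$$

The set $\partial\psi(x)$ is nonempty, and it equals $\{\nabla\psi(x)\}$ if $\psi$ is continuously differentiable. A point $\bar x\in C$ is *stationary* for $\psi$ on $C$ if $\psi^\circ(\bar x;x-\bar x)\ge0$ for all $x\in C$. Every local minimizer on $C$ is stationary.

**Lemma 2.1.** *(See [11]) A Lipschitz mapping from a subset of the Euclidean plane into the plane extends to the whole plane with the same Lipschitz constant.*

**Lemma 2.2.** *(See [19]) Let $s_n\ge0$ and $s_{n+1}\le(1-t_n)s_n+t_n\delta_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup\delta_n\le0$. Then $s_n\to0$.*

**Lemma 2.3.** *A mapping $A_Q$ belongs to $\mathcal M(\mu,\nu)$ if and only if $I-\lambda A_Q$ is $q$-Lipschitz. In that case $A_Q$ is $\frac1\nu$-inverse strongly monotone.*

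*Proof.* Put $u=y-z$ and $v=A_Qy-A_Qz$. Definition 1.1 says that $\langle v-\mu u,\nu u-v\rangle\ge0$, and

$$\langle v-\mu u,\nu u-v\rangle=\lambda^{-2}\big(q^2\|u\|^2-\|u-\lambda v\|^2\big).$$

This proves the equivalence. The defining inequality also gives $\|v\|^2+\mu\nu\|u\|^2\le(\mu+\nu)\langle u,v\rangle$ and $\langle u,v\rangle\le\nu\|u\|^2$. Hence $\|v\|^2\le\nu\langle u,v\rangle$. □

Thus $T$ is a $q$-contraction, and its fixed point is $p$. Put $\rho=q^N$ and $\theta=\arcsin\rho$. In $H_2\times H_2$, define

$$Dx=(Ax,Bx),\qquad R(y,z)=(y-T^Ny,\ z-T^Nz),\qquad\mathbf p=(p,p).$$

Then $h_N(x)=\frac14\|RDx\|^2$, $\Delta(x)=\|Dx-\mathbf p\|$, $R\mathbf p=0$ and $\|D\|^2\le2L$. Moreover,

$$\|(Rv-Rv')-(v-v')\|\le\rho\|v-v'\|. \tag{2.2}$$

**Lemma 2.4.** *Let $A_Q\in\mathcal M(\mu,\nu)$.*

(i) *If $v\ne v'$, then $Rv\ne Rv'$ and $\angle(Rv-Rv',v-v')\le\theta$.*

(ii) *For all $x,w\in H_1$, we have $2h_N^\circ(x;w)\le\langle RDx,Dw\rangle+\rho\|RDx\|\|Dw\|$.*

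*Proof.* Part (i) follows from (2.2) and (2.1). For (ii), use (2.2) to write $RD(x'+tw)=RDx'+td$ with $\|d-Dw\|\le\rho\|Dw\|$. The difference quotient of $h_N$ equals $\frac12\langle RDx',d\rangle+\frac t4\|d\|^2$. Now let $x'\to x$ and $t\downarrow0$. □

The next lemma is the source of the lower bound. We identify the plane with $\mathbb C$.

**Lemma 2.5.** *Let $0<\rho_0<1$, and let $\gamma\ge0$ satisfy $\gamma>1-2\rho_0^2$. Then there are $n\ge3$ and points $w_k,s_k,p_k,b_k\in\mathbb C$, indexed by $k\in\mathbb Z/n\mathbb Z$, such that $|w_k|=1$ and the following hold for every $k$.*

(i) *The assignment $w_k\mapsto s_k$, $w_{k+1}\mapsto s_{k+1}$, $p_k\mapsto p_k$ is $\rho_0$-Lipschitz.*

(ii) *The point $w_k$ lies in the open segment $(b_k,w_{k+1})$.*

(iii) *Every $w\in[w_k,w_{k+1}]$ satisfies $w\ne p_k$ and $|b_k-p_k|\le\gamma|w-p_k|$.*

*Proof.* Let $\theta_0=\arcsin\rho_0$. If $\theta_0>\pi/4$, put $\theta_1=\frac\pi2+\frac\pi n-\theta_0$. If $\theta_0\le\pi/4$, fix $\theta_1\in(0,\theta_0)$ with $\cos(\theta_0+\theta_1)<\gamma$. This is possible because $\cos2\theta_0=1-2\rho_0^2<\gamma$. In both cases, for large $n$,

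$$\phi:=\frac\pi2+\frac\pi n-\theta_0-\theta_1\in\Big[0,\frac\pi2\Big),\qquad\sin\phi\le\gamma,\qquad 0<\theta_1<\theta_0,$$

and

$$(\sin\theta_0-\sin\theta_1)\cos\theta_0>\frac{4\pi}n. \tag{2.3}$$

Define

$$w_k=e^{2\pi\mathrm ik/n},\qquad s_k=(1-e^{\mathrm i\theta_0}\cos\theta_0)w_k,\qquad p_k=w_k-\frac{\cos\theta_0}{\cos\theta_1}e^{\mathrm i(\theta_0+\theta_1)}w_k.$$

Then $s_k-p_k=(1-e^{-\mathrm i\theta_1}\cos\theta_1)(w_k-p_k)$. Since $|1-e^{\mathrm it}\cos t|=|\sin t|$, we get

$$|s_{k+1}-s_k|=\rho_0|w_{k+1}-w_k|,\qquad|s_k-p_k|=\sin\theta_1\,|w_k-p_k|.$$

As $|w_k-p_k|\ge\cos\theta_0$, inequality (2.3) gives

$$\rho_0|w_{k+1}-p_k|-|s_{k+1}-p_k|\ge(\rho_0-\sin\theta_1)|w_k-p_k|-2\rho_0|w_{k+1}-w_k|>0.$$

This proves (i).

The vector $w_{k+1}-w_k$ is a positive multiple of $e^{\mathrm i(\pi/2+\pi/n)}w_k$, so it makes the angle $\phi<\pi/2$ with $w_k-p_k$. Let $b_k$ be the orthogonal projection of $p_k$ onto the line through $w_k$ and $w_{k+1}$. Then (ii) holds and $|b_k-p_k|=\sin\phi\,|w_k-p_k|$. The distance to $p_k$ increases from $w_k$ to $w_{k+1}$, which gives (iii). □

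**Remark 2.1.** Each side of the polygon leads away from the fixed point of its own contraction, and consecutive contractions agree at their common vertex. An objective that sees only this common value cannot increase along every side.

## 3. Main results

We first establish the guarantees for $h_N$ and then show that they cannot be improved. Note that $2q^{2N}\le1$ is equivalent to $\kappa\le\coth\frac{\ln2}{4N}$.

**Theorem 3.1.** *Let $A_Q\in\mathcal M(\mu,\nu)$, and let $C,Q,A,B$ be arbitrary.*

(i) *If $2q^{2N}\le1$ and $\Phi\ne\emptyset$, then every local minimizer of $h_N$ on $C$ belongs to $\Phi$.*

(ii) *If $2q^{2N}<1$, then every stationary point $\bar x$ of $h_N$ on $C$ satisfies*

$$\Delta(\bar x)\le\frac{\inf_C\Delta}{1-2q^{2N}}\qquad\text{and}\qquad h_N(\bar x)\le\frac{\inf_Ch_N}{(1-2q^{2N})^2}.$$

*Proof.* (i) Let $z\in\Phi$ and $x\in C\setminus\Phi$. Then $v=D(x-z)=Dx-\mathbf p\ne0$. Put $r_t=RD(z+t(x-z))$. For $0<t<1$, Lemma 2.4(i) shows that $r_t$ and $r_1-r_t$ are nonzero and make angles at most $\theta\le\pi/4$ with $v$. Hence $\langle r_t,r_1-r_t\rangle\ge0$, and

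$$\|r_1\|^2\ge\|r_t\|^2+\|r_1-r_t\|^2>\|r_t\|^2.$$

Thus $x$ is not a local minimizer on $C$.

(ii) Let $x\in C$, and put $v=D\bar x-\mathbf p$, $u=D\bar x-Dx$ and $r=RD\bar x$. The comparison of $\bar x$ with $x$ is trivial if $v=0$ or $u=0$, so assume that both are nonzero. Stationarity and Lemma 2.4(ii) give $\langle r,u\rangle\le\rho\|r\|\|u\|$, that is, $\angle(r,u)\ge\frac\pi2-\theta$.

Put $s=r-RDx$. By Lemma 2.4(i), $\angle(r,v)\le\theta$ and $\angle(s,u)\le\theta$. Hence both $\angle(v,u)$ and $\angle(r,s)$ are at least $\frac\pi2-2\theta$. From (2.1),

$$\Delta(x)=\|v-u\|\ge\Delta(\bar x)\cos2\theta,\qquad\|RDx\|=\|r-s\|\ge\|r\|\cos2\theta.$$

Since $\cos2\theta=1-2q^{2N}$, the proof is complete. □

**Theorem 3.2.** *Let $N,m\ge1$, and let $\gamma\ge0$ satisfy $\gamma>1-2q^{2N}$. There is $d=d(N,m,\kappa,\gamma)$ with the following property. Let $H_1=H_2=Q=H$ be separable with $\dim H\ge d$, and let $A=B=I$. For every objective of depth $N$ and width $m$, there are $A_Q\in\mathcal M(\mu,\nu)$, a closed segment $C$, and a local minimizer $\bar x$ of $\Psi$ on $C$ such that*

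$$\Delta(\bar x)>0\qquad\text{and}\qquad\min_C\Delta\le\gamma\,\Delta(\bar x).$$

*In particular, if $2q^{2N}>1$, the choice $\gamma=0$ gives a spurious local minimizer.*

*Proof.* Choose $0<q_0<q_1<q$ with $\gamma>1-2q_0^{2N}$, and apply Lemma 2.5 with $\rho_0=q_0^N$. By Lemma 2.1, there are $q_0^N$-Lipschitz mappings $S_k:\mathbb C\to\mathbb C$ such that

$$S_k(p_k)=p_k,\qquad S_k(w_k)=S_{k-1}(w_k)=s_k. \tag{3.1}$$

The argument has five steps.

**Step 1.** Spread $S_k$ over a chain of $N$ blocks.

Let $Z$ be the finite set of all $w_k$ and $p_k$. For small $\delta>0$, the mapping that sends the closed $\delta$-disc about each point of $Z$ to its centre is $(q_1/q_0)$-Lipschitz. Extend it by Lemma 2.1, and compose it with the projection onto a disc containing $Z$. This gives a bounded $(q_1/q_0)$-Lipschitz mapping $\sigma:\mathbb C\to\mathbb C$ with

$$\sigma(w)=z\qquad\text{whenever }z\in Z,\ |w-z|\le\delta. \tag{3.2}$$

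For $\zeta\in\mathbb C^N$, write $[\zeta]_i=\sigma(\zeta_i/q_0^{i-1})$, and define

$$G_k(\zeta)=\big(S_k([\zeta]_N),\ q_0[\zeta]_1,\ q_0^2[\zeta]_2,\ \dots,\ q_0^{N-1}[\zeta]_{N-1}\big).$$

Each component is a $q_1$-Lipschitz function of a different coordinate of $\zeta$. Hence $G_k$ is $q_1$-Lipschitz. Put $Jw=(w,q_0w,\dots,q_0^{N-1}w)$. By (3.1) and (3.2), $G_k(Jp_k)=Jp_k$. Let $\Lambda_{N+1}$ be a common bound for the norms $\|G_k(\zeta)\|$.

**Step 2.** Add cut-offs.

An objective knows its argument and may evaluate $A_Q$ at multiples of it. The cut-offs will make such evaluations useless. Put $\tau=\delta/(2N+2)$. Choose $\Lambda_N,\dots,\Lambda_1\ge1$, in this order, so that

$$\frac{\Lambda_{i+1}+\dots+\Lambda_{N+1}}{\tau\Lambda_i}\le\frac{q-q_1}N,\qquad 1\le i\le N. \tag{3.3}$$

Let $\chi_i:\mathbb R\to[0,1]$ be $\frac1\tau$-Lipschitz, with $\chi_i(c)=1$ for $|c-1|\le2i\tau$ and $\chi_i(c)=0$ for $|c-1|\ge(2i+1)\tau$. Consider the real Euclidean space $X=\mathbb R^N\times\mathbb C^N$, of dimension $3N$. For $(t,\zeta)\in X$, put $\omega_i=\prod_{l\le i}\chi_l(t_l/\Lambda_l)$ and

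$$\widehat T_k(t,\zeta)=\big(\Lambda_1,\ \omega_1\Lambda_2,\ \dots,\ \omega_{N-1}\Lambda_N;\ \omega_NG_k(\zeta)\big). \tag{3.4}$$

This mapping is $q_1$-Lipschitz in $\zeta$. By (3.3), it is $\frac{q-q_1}N$-Lipschitz in each $t_i$. Therefore it is $q$-Lipschitz. Its values have norm at most $r_0=\Lambda_1+\dots+\Lambda_{N+1}$.

Define $\iota(w)=(\Lambda_1,\dots,\Lambda_N;Jw)$. This affine mapping multiplies all distances by the same positive factor, and $\iota(p_k)$ is the fixed point of $\widehat T_k$.

**Step 3.** Show that one round uncovers only one more block.

For $0\le j\le N$, let

$$X_j=\{(t,\zeta)\in X: t_i=0,\ \zeta_i=0\text{ for }i>j\},\qquad K_{k,j}=X_j+\mathbb R\,\iota(w_k).$$

For $0\le j<N$, let $F_{k,j}(t,\zeta)$ be the expression obtained from (3.4) by replacing $\omega_i$ with $\omega_{j+1}$, and $[\zeta]_i$ with $w_k$, for all $i>j$. It is continuous and depends only on the coordinates of index at most $j+1$. Its real and complex coordinates of index $i\ge j+2$ are $\omega_{j+1}\Lambda_i$ and $\omega_{j+1}q_0^{i-1}w_k$. These are the coordinates of $\omega_{j+1}\iota(w_k)$, so $F_{k,j}$ takes values in $K_{k,j+1}$.

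Put $\varepsilon=\frac12\tau q_0^{N-1}$. We claim that

$$\operatorname{dist}(\xi,K_{k,j})\le\varepsilon\quad\Longrightarrow\quad\widehat T_k\xi=\widehat T_{k-1}\xi=F_{k,j}\xi. \tag{3.5}$$

Indeed, let $\xi=(t,\zeta)$ satisfy the hypothesis. There is $c\in\mathbb R$ such that

$$|t_i/\Lambda_i-c|\le\tfrac\tau2,\qquad|\zeta_i/q_0^{i-1}-cw_k|\le\tfrac\tau2\qquad\text{for all }i>j.$$

If $\omega_{j+1}=0$, then $\omega_i=0$ for all $i>j$, and the conclusion is immediate. Otherwise $|t_{j+1}/\Lambda_{j+1}-1|<(2j+3)\tau$, so $|c-1|\le(2j+\frac72)\tau$. For $i\ge j+2$ we obtain

$$|t_i/\Lambda_i-1|\le(2j+4)\tau\le2i\tau,$$

and hence $\omega_i=\omega_{j+1}$. For $i>j$, since $|w_k|=1$, we obtain

$$|\zeta_i/q_0^{i-1}-w_k|\le(2j+4)\tau\le\delta,$$

and hence $[\zeta]_i=w_k$. In particular $[\zeta]_N=w_k$, and (3.1) completes the proof of (3.5).

**Step 4.** Show that $X$ can be hidden in $H$.

Choose an integer $d$ with

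$$d>3N+3nN^2mr_0^2\varepsilon^{-2}. \tag{3.6}$$

None of the choices so far depends on the objective. Let $E\subset H$ be a subspace of dimension $d$, and let $V:X\to E$ be a uniformly distributed linear isometry. Let $P$ be the projection of $H$ onto the closed ball of radius $r_0$ about $0$. Define

$$T_k=V\widehat T_kV^*P,\qquad A_Q^{(k)}=\lambda^{-1}(I-T_k),\qquad z_k=V\iota(w_k).$$

By Lemma 2.3, $A_Q^{(k)}\in\mathcal M(\mu,\nu)$. Its unique zero is $V\iota(p_k)$. Let $\Psi_k$ be the function that the objective assigns to it.

For each $k$, consider an auxiliary computation at the point $z_k$. In round $j+1$, a request for the value of $A_Q$ at $z$ is answered by

$$\lambda^{-1}\big(z-VF_{k,j}(V^*Pz)\big).$$

By Step 3, this answer is determined by $z$ and the restriction $V|_{K_{k,j+1}}$. The point $z_k$ is determined by $V|_{K_{k,0}}$. By induction, each point $z$ requested in round $j+1$ is a Borel function of $V|_{K_{k,j}}$.

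Condition on this restriction. If $u\in X$ is a unit vector orthogonal to $K_{k,j}$, then $Vu$ is uniformly distributed on the unit sphere of $E\ominus VK_{k,j}$. This subspace has dimension at least $d-3N$. Summing over an orthonormal basis of $X\ominus K_{k,j}$ gives

$$\mathbb E\,\operatorname{dist}(V^*Pz,K_{k,j})^2\le\frac{3Nr_0^2}{d-3N}.$$

The auxiliary computations make $nNm$ requests in total. By Markov's inequality and (3.6), there is $V$ for which all these distances are at most $\varepsilon$. Fix such a $V$.

By (3.5) and induction on the rounds, the auxiliary computation at $z_k$ is the actual computation both for $A_Q^{(k)}$ and for $A_Q^{(k-1)}$. Consequently,

$$\Psi_k(z_k)=\Psi_{k-1}(z_k)\qquad\text{for all }k\in\mathbb Z/n\mathbb Z. \tag{3.7}$$

**Step 5.** Find the local minimizer.

From (3.7), $\sum_k\big(\Psi_k(z_{k+1})-\Psi_k(z_k)\big)=0$. Choose $k$ with $\Psi_k(z_{k+1})\le\Psi_k(z_k)$, and put

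$$A_Q=A_Q^{(k)},\qquad C=V\iota([b_k,w_{k+1}]).$$

By lower semicontinuity, $\Psi_k$ attains its minimum over $[z_k,z_{k+1}]$. If $z_k$ is a minimizer, then so is $z_{k+1}$. Hence there is a minimizer $\bar x\ne z_k$. By Lemma 2.5(ii), $[z_k,z_{k+1}]$ is a neighbourhood of $\bar x$ relative to $C$. Thus $\bar x$ is a local minimizer of $\Psi_k$ on $C$.

Finally, $\Delta(V\iota(w))$ is a fixed positive multiple of $|w-p_k|$. Lemma 2.5(iii) gives $\Delta(\bar x)>0$ and $\Delta(V\iota(b_k))\le\gamma\Delta(\bar x)$. □

Together, the two theorems answer our question.

**Corollary 3.1.** *Let $H_1=H_2=l_2$, and let $A_Q$ range over $\mathcal M(\mu,\nu)$.*

(i) *One can choose, for every $Q,A,B$, an objective of depth $N$ and finite width that has no spurious local minimizer for any $A_Q$ and $C$ if and only if*

$$\kappa\le\coth\frac{\ln2}{4N}.$$

(ii) *If this inequality is strict, the least $K$ for which such objectives can guarantee $\Delta(\bar x)\le K\inf_C\Delta$ at all local minimizers $\bar x$ is $K=1/(1-2q^{2N})$. Otherwise no finite $K$ can be guaranteed.*

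*The threshold and the least constant are both attained by $h_N$.*

The threshold is $3+2\sqrt2$ for $N=1$, and it is asymptotic to $4N/\ln2$ for large $N$.

## 4. Applications

### 4.1. The split variational inequality problem

Since $A=B$ in Theorem 3.2, the obstruction already occurs for the problem of [5]. It applies to every merit function that uses $A_Q$ only at its argument, such as the regularized gap and D-gap functions with any parameters.

**Corollary 4.1.** *Let $H_1=H_2=Q=l_2$ and $A=B=I$.*

(i) *Let $\kappa>3+2\sqrt2$. Let $\psi:l_2\times l_2\to\mathbb R$ be such that $x\mapsto\psi(x,A_Qx)$ is lower semicontinuous for every $A_Q\in\mathcal M(\mu,\nu)$. Then this function has a spurious local minimizer for some $A_Q\in\mathcal M(\mu,\nu)$ and some $C$.*

(ii) *Let $\alpha>0$. Every objective of finite depth and width that is defined for all $\alpha$-inverse strongly monotone $A_Q$ has a spurious local minimizer for some such $A_Q$ and some $C$.*

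*Proof.* For (i), apply Theorem 3.2 with $N=m=1$ and $\gamma=0$. For (ii), Lemma 2.3 allows us to restrict the objective to $\mathcal M(\mu,1/\alpha)$. For small $\mu$ we have $2q^{2N}>1$, and Theorem 3.2 applies. □

Thus, under the hypothesis on $A_Q$ used in [16], no objective of this kind repairs (1.1). In contrast, for $A_Q\equiv0$ the function $h$ is the convex objective of [12].

### 4.2. The minimization problem

Below the threshold, Algorithm 1 converges with true gradients, and $h$ need not be differentiable. Recall that $\rho=q^N$.

**Theorem 4.1.** *Let $A_Q\in\mathcal M(\mu,\nu)$, $2\rho^2<1$ and $\Phi\ne\emptyset$. Let $f,g$ be $\bar a$-contractions with $\bar a<1$. Suppose that*

(i) $0<a<\dfrac{1-2\rho^2}{(1+\rho)^4L}$,

(ii) $\alpha_n\in(0,1]$ *and* $\inf_n\alpha_n>0$,

(iii) $\beta_n\in(0,1)$, $\beta_n\to0$ *and* $\sum\beta_n=\infty$.

*Generate $\{x_n\}$ and $\{y_n\}$ by (1.2), with any $\xi_n\in\partial h_N(x_n)$ and $\eta_n\in\partial h_N(y_n)$. Then they converge strongly to the unique pair satisfying $x^*=P_\Phi f(y^*)$ and $y^*=P_\Phi g(x^*)$.*

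*Proof.* Let $x\in C$, $z\in\Phi$ and $\xi\in\partial h_N(x)$. Put $v=D(x-z)$ and $r=RDx$, so that $\|v\|=\Delta(x)$. By (2.2),

$$2\langle r,v\rangle\ge\|r\|^2+(1-\rho^2)\|v\|^2,\qquad\|r\|\le(1+\rho)\|v\|.$$

Also $2\rho\|r\|\|v\|\le\|r\|^2+\rho^2\|v\|^2$. Lemma 2.4(ii) therefore gives

$$\langle\xi,x-z\rangle\ge\tfrac14(1-2\rho^2)\Delta(x)^2,\qquad\|\xi\|^2\le\tfrac L2(1+\rho)^4\Delta(x)^2. \tag{4.1}$$

With $c=\frac a2\big(1-2\rho^2-aL(1+\rho)^4\big)>0$, it follows that

$$\|P_C(x-a\xi)-z\|^2\le\|x-z\|^2-c\,\Delta(x)^2. \tag{4.2}$$

The mapping $F(x,y)=(f(y),g(x))$ is an $\bar a$-contraction of $H_1\times H_1$. Hence $P_{\Phi\times\Phi}F$ has a unique fixed point $Z^*=(x^*,y^*)$. Put

$$Z_n=(x_n,y_n),\qquad U_n=\big(P_C(x_n-a\xi_n),P_C(y_n-a\eta_n)\big),\qquad W_n=\beta_nFZ_n+(1-\beta_n)U_n.$$

Also put $b=FZ^*-Z^*$, $s_n=\|Z_n-Z^*\|^2$ and $e_n=\Delta(x_n)^2+\Delta(y_n)^2$. From (4.2),

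$$\|Z_{n+1}-Z^*\|\le\big(1-(1-\bar a)\alpha_n\beta_n\big)\|Z_n-Z^*\|+\alpha_n\beta_n\|b\|.$$

Thus $\{Z_n\}$, $\{U_n\}$ and $\{W_n\}$ are bounded. Using $\|u+w\|^2\le\|u\|^2+2\langle w,u+w\rangle$ with $w=\beta_nb$, we obtain

$$\|W_n-Z^*\|^2\le\beta_n\bar a^2s_n+(1-\beta_n)(s_n-ce_n)+2\beta_n\langle b,W_n-Z^*\rangle.$$

Therefore $s_{n+1}\le(1-t_n)s_n+t_n\delta_n$, where $t_n=(1-\bar a^2)\alpha_n\beta_n$ and

$$(1-\bar a^2)\delta_n=2\langle b,W_n-Z^*\rangle-c\,\frac{1-\beta_n}{\beta_n}\,e_n.$$

Suppose that $\delta_n\ge\epsilon>0$ along a subsequence. Along it $e_n=O(\beta_n)\to0$, so $W_n-Z_n\to0$ by (4.1). Pass to a further subsequence along which $Z_n$ converges weakly to some $\widehat Z$. Since $\Delta$ is convex and continuous, $\widehat Z\in\Phi\times\Phi$. Then

$$\langle b,W_n-Z^*\rangle\to\langle b,\widehat Z-Z^*\rangle\le0,$$

a contradiction. Hence $\limsup\delta_n\le0$, and Lemma 2.2 gives $s_n\to0$. □

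The mapping $M$ is subject to no threshold. The following elementary facts compare it with the true gradient. They also show why objectives in Theorem 3.2 must be independent of $C$.

**Proposition 4.1.** *Let $A_Q\in\mathcal M(\mu,\nu)$, $0<a\le1/L$ and $U=P_C(I-aM)$.*

(i) *Every fixed point $\bar x$ of $U$ satisfies $\sqrt{1-q^2}\,\Delta(\bar x)\le\inf_C\Delta$.*

(ii) *Every local minimizer of $x\mapsto\|x-Ux\|$ on $C$ is a fixed point of $U$.*

*Proof.* Take $N=1$, so that $M=\frac12D^*RD$.

(i) In the notation of the proof of Theorem 3.1(ii), the fixed point equation gives $\langle r,u\rangle\le0$. If $u,v\ne0$, then $\angle(v,u)\ge\frac\pi2-\theta$, and (2.1) applies.

(ii) Let $x\in C$ and $w=Ux-x\ne0$. The projection inequality gives $\|w\|^2\le-\frac a2\langle RDx,Dw\rangle$, so $Dw\ne0$. For $0<t\le1$, put $x_t=x+tw$ and $s=RDx_t-RDx$. By (2.2) and $aL\le1$,

$$\|Ux_t-Ux\|^2\le t^2\|w\|^2-a\langle s,tDw\rangle+\tfrac{a^2L}2\|s\|^2\le t^2\|w\|^2-\tfrac a2(1-q^2)t^2\|Dw\|^2.$$

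Hence $\|Ux_t-x_t\|\le\|Ux_t-Ux\|+(1-t)\|w\|<\|w\|$, and $x$ is not a local minimizer. □

**Remark 4.1.** Let $\theta=\arcsin q$. Fixed points of $U$ minimize $\Delta$ up to the factor $1/\cos\theta$. The best factor for objectives of depth one is $1/\cos2\theta$ when $\theta<\pi/4$. Writing the problem in the form (1.1) therefore doubles the angle.

## 5. Examples

The first example shows the failure above the threshold in $\mathbb R^2$, with smooth data and no constraints. The second has $\Phi=\emptyset$.

**Example 5.1.** Let $\kappa>3+2\sqrt2$, so that $2q^2>1$. Let $H_1=H_2=C=Q=\mathbb R^2$, $A=I$ and $B(s,t)=(s,-t)$. Convolving $1-|s-1|$ with an even mollifier gives a smooth $1$-Lipschitz function $\varphi$ such that

$$\varphi(s)=1-|s-1|\qquad\text{for }|s-1|\ge q^2-\tfrac12.$$

Define

$$A_Q(s,t)=\lambda^{-1}\Big((1-q^2)s,\ t+q\sqrt{1-q^2}\,\varphi(s)\Big).$$

Then $T(s,t)=\big(q^2s,-q\sqrt{1-q^2}\,\varphi(s)\big)$ is $q$-Lipschitz. Hence $A_Q\in\mathcal M(\mu,\nu)$ and $\Phi=\{0\}$. A direct computation gives

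$$h(s,t)=\frac{1-q^2}2\Big((1-q^2)s^2+q^2\varphi(s)^2\Big)+\frac{t^2}2.$$

Near $s=2q^2$ we have $\varphi(s)=2-s$. Thus $\bar x=(2q^2,0)$ is a strict local minimizer with positive definite Hessian. A different step $\lambda$ in $T$ only multiplies $h$ by a constant.

With $f\equiv g\equiv\bar x$ and $x_1=y_1=\bar x$, Algorithm 1 stays at $\bar x$. So [16, Theorem 4.3] fails here if $\nabla h$ means the gradient of $h$.

The Jacobian of $A_Q$ is everywhere invertible, so neither summand of (1.1) has a stationary point other than $0$. The spurious minimizer arises only when the two operators are combined.

**Example 5.2.** Let $H_1=H_2=Q=\mathbb R^2$, $A=B=I$, $A_Q(s,t)=(s,2t)$ and $C=\{(s,t):s+t=1\}$. Then $A_Q\in\mathcal M(1,2)$, $q=\frac13$, $p=0$ and $\Phi=\emptyset$. Here $M=\frac23A_Q$, whereas $\nabla h=\frac49A_Q^2$. Table 1 shows that the fixed point of $U$ does not minimize $h$. Thus, if [16, Theorem 4.3] is read with $M$ in place of $\nabla h$, existence of a minimizer of $h$ cannot replace the assumption $\Phi\ne\emptyset$.

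TABLE 1. The three points of Example 5.2.

| Point | $x$ | $\Delta(x)/\min_C\Delta$ | Guaranteed factor |
|---|---|---|---|
| Minimizer of $\Delta$ | $(1/2,1/2)$ | $1$ | $1$ |
| Fixed point of $U$ | $(2/3,1/3)$ | $\sqrt{10}/3\approx1.054$ | $3/\sqrt8\approx1.061$ |
| Minimizer of $h$ | $(4/5,1/5)$ | $\sqrt{34}/5\approx1.166$ | $9/7\approx1.286$ |
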